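# A Worst-Case Guarantee for Deterministic Pseudo-Annealing on Nearly Satisfiable Potts Models with Many Labels

Claude

*Autonomous unpublished manuscript*

Deterministic pseudo-annealing maximizes a non-negative polynomial on a product of $l_p$-spheres while $p$ is lowered from the degree to 1. We analyse it for Potts models whose $M$ labels form a finite group and whose cliques, of bounded order, reward agreement up to prescribed translations. If some labelling has value at least $1-\varepsilon$ and the steps are small enough, then every ascending sequence of local maxima ends with value at least $1-C(\varepsilon\log M)^{1/3}$, on any graph and through any bifurcations. In the absence of data terms, a Gaussian deformation attains the exponent $1/2$, which is optimal under the Unique Games Conjecture. For large $M$, classical mean-field annealing has no such guarantee.

*Keywords:* continuation method, labelling, Potts model, generalized polynomials, unique games

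## 1. Introduction

The purpose of this paper is to show that a continuation method for the labelling problem remains reliable after it leaves the concave range. Baratchart, Berthod and Pottier [2] proved that maximizing a non-negative generalized polynomial on a product of $l_p$-spheres is a concave problem when $p$ is at least the degree. This justifies the first stage of *Deterministic Pseudo-Annealing* (DPA) [3]. The method then lowers $p$ to 1 and follows a local maximum. In their conclusion, they point out that these later stages have no theoretical foundation, and that the result may depend on how fast $p$ decreases.

We supply such a foundation for Potts models with translation constraints and data terms, described in Section 2. The difficulty lies in the number $M$ of labels. Suppose that the cliques have order at most $h$, that some labelling collects a fraction $1-\varepsilon$ of the total weight, and that the steps in $p$ are at most $\varepsilon/(h(1+\log M))$. We prove that DPA collects a fraction at least $1-C(\varepsilon\log M)^{1/3}$, where $C$ depends only on $h$, *whichever local maximum of no smaller value is chosen at each stage*. Thus the loss tends to zero whenever $\varepsilon\log M$ does. Under the Unique Games Conjecture, no polynomial-time algorithm achieves this in a wider range.

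After some preliminaries in Section 3, we bound the entropy of a local maximum in terms of its loss in Section 4. Since the entropy is also the rate at which the loss grows, this yields a differential inequality, which is integrated in Section 5. Approximate local maxima suffice, so the guarantee can be reached in polynomial time. In Section 6 we obtain the optimal order $\sqrt{\varepsilon\log M}$, without data terms, by deforming with Gaussian noise instead. Section 7 shows that the choice of deformation matters: for large fixed $M$ and arbitrarily small $\varepsilon$, the usual entropic annealing can lose a fixed fraction of the weight, however slowly it is run.

## 2. The labelling problem and its continuation

There are $N$ sites, and the labels are the elements of a finite group $\Gamma$ of order $M\ge2$. We are given an integer $h\ge 2$ and a finite family of cliques, repetitions being allowed. A clique $e$ is a non-empty set of at most $h$ sites. It carries a weight $w_e>0$, translations $a_{e,u}\in\Gamma$ for $u\in e$, and rewards $r_e:\Gamma\to[0,1]$. We assume $\sum_e w_e=1$. The value of a labelling $\sigma$ is

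$$\operatorname{val}(\sigma)=\sum_e w_e\sum_{c\in\Gamma}r_e(c)\prod_{u\in e}\mathbf 1[\sigma_u=a_{e,u}c].$$

Cliques with one site are arbitrary data terms. Trivial translations give the Potts models of image segmentation. Pairs with $r_e\equiv1$ give group synchronization, and in particular the systems of equations $\sigma_u-\sigma_v=a_{uv}$ modulo $M$, known as linear unique games.

We associate to the problem the generalized polynomial

$$f(x)=\sum_e w_e\sum_{c\in\Gamma}r_e(c)\prod_{u\in e}x_u(a_{e,u}c)^{h/|e|} \tag{2.1}$$

and the sets $\mathcal K_p=\{x\ge0;\ \sum_c x_u(c)^p=1\text{ for all }u\}$. When all cliques have order $h$, this is the polynomial of [2]. Otherwise we have made it homogeneous, which does not affect its values at labellings. Let $\Pi_p$ be the projection onto $\mathcal K_p$ that rescales each $x_u$.

A *run of DPA* consists of exponents $h=p_0>p_1>\dots>p_n=1$ and points $x^k\in\mathcal K_{p_k}$ such that:

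1. $x^0$ maximizes $f$ on $\mathcal K_h$;
2. for $k\ge1$, $x^k$ is a local maximum of $f$ on $\mathcal K_{p_k}$, and $f(x^k)\ge f(\Pi_{p_k}x^{k-1})$.

Nothing else is assumed about how $x^k$ is found, and it may be far from $x^{k-1}$. At the end, $f(x^n)$ is at most the expected value of independent labels drawn from the laws $x^n_u$. Fixing the sites one by one therefore gives a labelling of value at least $f(x^n)$.

The first stage is now well understood through nonlinear Perron–Frobenius theory [8]. Continuation methods for the later stages, such as mean-field annealing [9, 18] and its analog variants, are still assessed mostly by experiment [7, 11]. We know of no published worst-case guarantee for DPA, nor of one for any annealing method with the right dependence on $M$.

The benchmarks come from other methods, and concern pairs with $r_e\equiv1$. Semidefinite programming achieves $1-O(\sqrt{\varepsilon\log M})$, for all unique games [5]. When $\varepsilon\log M$ is small, improving on this order is NP-hard under the Unique Games Conjecture, already for $\Gamma=\mathbb Z/M\mathbb Z$ [10, 15]. A proof of that conjecture has been announced [17]. For cyclic groups, the recursive spectral method of Trevisan [19], as extended by Li, Sun and Zanetti [12], achieves $1-O(M\sqrt\varepsilon)$.

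Our way of charging the undecided sites to the violated constraints is analogous to the accounting in [19]. Testing a local maximum against an optimal solution is familiar from low-rank relaxations with vector variables [13]. Our test directions are related to the rounding diffusions of [1, 6]. There a semidefinite solution drives the diffusion, whereas here the directions occur only in the proof.

## 3. Preliminaries and notations

Throughout Sections 3 to 6, we fix $0<\varepsilon<1$ and a labelling $\sigma$ with $\operatorname{val}(\sigma)\ge1-\varepsilon$. A clique $e$ is *good* if there is $c_e\in\Gamma$ with $\sigma_u=a_{e,u}c_e$ for all $u\in e$, and *bad* otherwise. The bad cliques weigh at most $\varepsilon$. The group structure is used only through the following fact: as $b$ ranges over $\Gamma$, the label $\sigma_ub$ ranges over all labels, and

$$\sigma_ub=a_{e,u}(c_eb)\qquad\text{for } e \text{ good and } u\in e. \tag{3.1}$$

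The letter $C$ denotes constants depending only on $h$. We put

$$\Lambda=1+\log M,\qquad R=M/\varepsilon,\qquad\kappa=R^{-2},\qquad\omega(s)=\min(\Lambda,1/s).$$

For $x\in\mathcal K_p$ with $1\le p\le h$, set $y=x^p$ coordinatewise, so that each $y_u$ is a probability vector. Define

$$\theta=h/p,\qquad s=\theta-1,\qquad \gamma_{e,c}=\prod_{u\in e}y_u(a_{e,u}c)^{1/|e|},\qquad m_{e,c}=w_er_e(c)\gamma_{e,c}^\theta .$$

Then $f=\sum m_{e,c}$. The inequality between arithmetic and geometric means gives $\sum_c\gamma_{e,c}\le1$, hence $f\le1$. We shall follow three quantities:

$$L=1-f,\qquad D=\sum_ew_eD_e,\qquad H=\sum_u\mu_u\sum_cy_u(c)\,\ell_u(c),$$

where

$$D_e=1-\sum_c\gamma_{e,c},\qquad \ell=\log(1/y),\qquad \mu_u=\sum_{e\ni u}\frac1{|e|}\sum_cm_{e,c}.$$

We call $L$ the *loss*, $D$ the *disagreement* and $H$ the *entropy*. Clearly $D\le L$. Since $\sum_u\mu_u=f\le1$, we also have $H\le\Lambda$.

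For an array $\psi=(\psi_u(c))$, let $\langle\psi\rangle_{e,c}$ be the average of $\psi_u(a_{e,u}c)$ over $u\in e$, and put

$$S(\psi)=\sum_{e,c}m_{e,c}\langle\psi\rangle_{e,c},\qquad V(\psi)=\sum_{e,c}m_{e,c}\big(\langle\psi^2\rangle_{e,c}-\langle\psi\rangle_{e,c}^2\big).$$

We call $\psi$ *tangent* if $\sum_cy_u(c)\psi_u(c)=0$ for every $u$. The curve $y(1+t\psi)$ is then feasible for small $t$, and $f$ is smooth along it even if $y$ has zero coordinates. The first two derivatives of $f$ at $t=0$ are $\theta S(\psi)$ and $\theta Q(\psi)$, where

$$Q(\psi)=sS(\psi^2)-\theta V(\psi).$$

We say that $x$ is *stable* if

$$|S(\psi)|\le\kappa\|\psi\|_\infty\quad\text{and}\quad Q(\psi)\le\kappa\|\psi\|_\infty^2\qquad\text{for all tangent }\psi. \tag{3.2}$$

Every local maximum is stable. An *approximate run* is defined like a run, except that $x^0$ need only be within $\varepsilon$ of the maximal value, and that $x^k$ need only be stable for $k\ge1$.

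Put $S^\circ(\chi)=\sum_u\mu_u\sum_cy_u(c)\chi_u(c)$. If $\chi\ge0$, subtracting from each $\chi_u$ its mean under $y_u$ gives a tangent array. Hence, at a stable point,

$$|S(\chi)-S^\circ(\chi)|\le\kappa\|\chi\|_\infty. \tag{3.3}$$

Write $\ell_R=\min(\ell,R)$. Since $y\ell\le1/R$ when $\ell>R$, we have

$$S^\circ(\ell_R)\ge H-M/R=H-\varepsilon. \tag{3.4}$$

**Lemma 3.1.** *At a stable point, $L\ge D+sH-C\varepsilon$.*

**Proof.** For $\gamma,r\in[0,1]$ we have $\gamma-r\gamma^\theta\ge r(\gamma-\gamma^\theta)\ge s\,r\gamma^\theta\log(1/\gamma)$. Summing gives

$$L-D\ge s\sum m_{e,c}\log(1/\gamma_{e,c})\ge sS(\ell_R).$$

Now use (3.3) and (3.4). □

## 4. An entropy inequality

At a stable point, a site can remain undecided only because its neighbours disagree or because some cliques are bad. The aim of this section is to quantify this. We begin with a computational lemma.

For a function $\varphi$ on $[0,1]$, put

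$$W_\varphi(\gamma,y)=\gamma(1-\gamma)\big(\varphi(y)-\varphi(\gamma)\big)^2+(y-\gamma)^2\varphi(y)^2 .$$

Define also $B(\gamma,y)=y-\gamma+\gamma\log(\gamma/y)$, with $B(0,y)=y$. Taylor's formula and Jensen's inequality give, for $\gamma,y>0$,

$$B(\gamma,y)=(y-\gamma)^2\int_0^1\frac{(1-t)\,dt}{y+t(\gamma-y)}\ \ge\ \frac{3(y-\gamma)^2}{2(\gamma+2y)}. \tag{4.1}$$

Finally, let $g(y)=\big(\log(1/y)/(1-y)\big)^{1/2}$, with $g(1)=1$. In terms of $\ell=\log(1/y)$,

$$g^2=\ell+\frac{\ell}{\exp(\ell)-1},\qquad \sqrt y\,g^2=\frac{\ell/2}{\sinh(\ell/2)}. \tag{4.2}$$

So $g^2$ is an increasing, 1-Lipschitz function of $\ell$ with $1\le g^2\le\ell+1$. Moreover, $\sqrt y\,g^2$ increases with $y$ and is at most 1.

**Lemma 4.1.** *For $\gamma,y\in(0,1]$ we have $W_g(\gamma,y)\le2B(\gamma,y)$. If $\gamma\le1/2$, the constant 2 may be replaced by $2-1/12$.*

**Proof.** Write $B=B(\gamma,y)$ and $z=|\log(y/\gamma)|$. By the properties of $g$,

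$$|g(y)-g(\gamma)|\le\sqrt{1+z}-1\le z/2 .$$

Suppose first that $y\ge\gamma$. Then $B=\gamma(\exp z-1-z)\ge\gamma z^2/2$, so the first term of $W_g$ is at most $(1-\gamma)B/2$. By (4.1) and (4.2), the second term is at most $\frac23(\gamma+2y)y^{-1/2}B$. Now

$$\gamma+2-(\gamma+2y)y^{-1/2}=(1-\sqrt y)(2-\gamma/\sqrt y)\ge0 .$$

Adding the two bounds, we get $W_g\le\big(2-(1-\gamma)/6\big)B$.

Suppose next that $y<\gamma$, and put $t=y/\gamma=\exp(-z)$, so that $B=\gamma(t-1+z)$. The function $\exp(-z)+2\sqrt{1+z}$ increases from the value 3. Therefore $(\sqrt{1+z}-1)^2\le t-1+z$, and the first term is at most $(1-\gamma)B$. The inequality $\tanh(z/2)\le z/2$ gives

$$(1-t)^2g(t)^2=z(1-t)\le2(t-1+z).$$

As $y\le t$, the monotonicity of $\sqrt y\,g^2$ gives $g(y)^2\le\gamma^{-1/2}g(t)^2$. Hence the second term, which is $\gamma^2(1-t)^2g(y)^2$, is at most $2\sqrt\gamma\,B$. Altogether $W_g\le\big(2-(1-\sqrt\gamma)^2\big)B$.

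When $\gamma\le1/2$, both $(1-\gamma)/6$ and $(1-\sqrt\gamma)^2$ are at least $1/12$. □

For $b\in\Gamma$, put $Y_u^b=y_u(\sigma_ub)$. For a good clique $e$, put $\gamma_e^b=\gamma_{e,c_eb}$. By (3.1), this is the geometric mean of the $Y_u^b$ over $u\in e$. Writing $\operatorname{av}_u$ for the average over $u\in e$, we have

$$D_e^b:=\operatorname{av}_uY_u^b-\gamma_e^b=\operatorname{av}_uB(\gamma_e^b,Y_u^b),\qquad\sum_bD_e^b=D_e. \tag{4.3}$$

**Lemma 4.2.** *Let $x$ be stable and $s>0$. Let $\varphi\ge0$ satisfy $\varphi^2\le2R$, $y\varphi(y)^2\le1$ and $(1-y)\varphi(y)^2\le\log(1/y)$ on $[0,1]$. Then*

$$s\,S^\circ\big((1-y)\varphi(y)^2\big)\le\theta\sum_{e\ \mathrm{good}}w_e\sum_b\operatorname{av}_uW_\varphi(\gamma_e^b,Y_u^b)+C\varepsilon\,\omega(s).$$

**Proof.** For each $b$, consider the tangent array

$$\psi_u^b(c)=\varphi(Y_u^b)\big(\mathbf 1[c=\sigma_ub]-Y_u^b\big),$$

and let $\chi=\sum_b(\psi^b)^2$. The hypotheses on $\varphi$ give $\|\psi^b\|_\infty^2\le2R$ and $\chi\le\min(\ell,2R)+1$. Computing the variance of an indicator shows that $S^\circ(\chi)=S^\circ((1-y)\varphi(y)^2)$. We sum the second inequality of (3.2) over $b$, and use (3.3) and $\kappa MR=\varepsilon$. This yields

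$$sS^\circ(\chi)\le\theta\sum_bV(\psi^b)+C\varepsilon .$$

As $\omega(s)\ge1/h$, it remains to estimate the contribution of each clique to $\sum_bV(\psi^b)$.

If $e$ is bad, we bound each variance by the second moment. The contribution is then at most

$$\sum_cm_{e,c}\langle\chi\rangle_{e,c}\le w_e\sum_c\gamma_{e,c}^\theta\big(1+\log(1/\gamma_{e,c})\big)\le w_e\big(1+\omega(s)\big).$$

Here we used $\sum_c\gamma_{e,c}\log(1/\gamma_{e,c})\le\log(M+1)\le\Lambda$ and $\gamma^s\log(1/\gamma)\le1/s$. The bad cliques thus contribute at most $C\varepsilon\omega(s)$.

If $e$ is good, fix $b$ and write $\gamma=\gamma_e^b$. For $c=c_eb'$, (3.1) gives

$$\psi_u^b(a_{e,u}c)=\varphi(Y_u^b)\big(\mathbf 1[b'=b]-Y_u^b\big).$$

We bound its variance over $u$ by its mean square distance from $\varphi(\gamma)(\mathbf 1[b'=b]-\gamma)$. The weight $m_{e,c}$ is at most $w_e\gamma$ for $b'=b$, and the other weights add up to at most $w_e(1-\gamma)$. Finally,

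$$\gamma\big((1-y)\varphi(y)-(1-\gamma)\varphi(\gamma)\big)^2+(1-\gamma)\big(y\varphi(y)-\gamma\varphi(\gamma)\big)^2=W_\varphi(\gamma,y),$$

which gives the stated bound. □

We shall use the inequality of Cartwright and Field [4]: for finitely many numbers in $[a,b]$, with $a>0$ and variance $v$, the arithmetic mean exceeds the geometric mean by at least $v/(2b)$ and at most $v/(2a)$. The lower bound extends to $a=0$ by continuity. Put

$$\alpha=2-\frac1{12(1+2^h)},\qquad\beta=\frac{\alpha}{1+\alpha}<\frac23 .$$

**Theorem 4.3.** *At a stable point with $s>0$,*

$$H\le\Big(\frac\beta s+1\Big)L+C\,\frac{\varepsilon\,\omega(s)}s, \tag{4.4}$$

*and, for every $A\ge1$,*

$$H\le C\Big(A+\frac L{As}+\frac{\varepsilon\,\omega(s)}s\Big). \tag{4.5}$$

**Proof.** For (4.4), we apply Lemma 4.2 to $\varphi(y)=g(\max(y,\exp(-R)))$, which is admissible by (4.2). We have $(1-y)\varphi^2\ge\ell_R$. Moreover $W_\varphi\le W_g$ for $\gamma,y>0$, while $W_\varphi(0,y)\le y=B(0,y)$. So the bounds of Lemma 4.1 hold for $W_\varphi$, including when $\gamma=0$.

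Let $e$ be good. We claim that the indices $b$ with $\gamma_e^b\le1/2$ carry at least a fraction $1/(1+2^h)$ of $D_e$. At most one $b$ has $\gamma_e^b>1/2$. For such a $b$, let $v$ be the variance of the $Y_u^b$. These numbers exceed $2^{-h}$, so $D_e^b\le2^{h-1}v$. On the other hand, Hölder's inequality gives

$$D_e-D_e^b\ \ge\ \operatorname{av}_u(1-Y_u^b)-\prod_{u\in e}(1-Y_u^b)^{1/|e|}\ \ge\ v/2 .$$

This proves the claim. By (4.3) and Lemma 4.1, it follows that $\sum_b\operatorname{av}_uW_\varphi\le\alpha D_e$. In view of (3.4),

$$sH\le\theta\alpha D+C\varepsilon\omega(s).$$

We substitute $D\le L-sH+C\varepsilon$ from Lemma 3.1. Since $\theta\alpha/(1+\theta\alpha)\le\beta+s$, we obtain (4.4).

For (4.5), we take $\varphi=\sqrt{\ell_R+A}-\sqrt A$. Then $\ell_R/2-A\le\varphi^2\le\ell_R$. Thus $\varphi$ is admissible, and

$$S^\circ((1-y)\varphi^2)\ge H/2-A-2 .$$

As a function of $\ell$, $\varphi$ vanishes at 0 and has Lipschitz constant $1/(2\sqrt A)$. With $z=|\log(y/\gamma)|$, we therefore have for $\gamma,y>0$

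$$4A\,W_\varphi(\gamma,y)\le\gamma z^2+(y-\gamma)^2\log^2y .$$

If $y\ge\gamma$, then $\gamma z^2\le2B$, and $(y-\gamma)^2\le2yB$ by (4.1). As $y\log^2y\le1$, we get $W_\varphi\le B/A$. This bound also holds for $\gamma=0$.

If $y<\gamma$, then $(\gamma-y)\log(1/y)\le\gamma z(1+\log(1/\gamma))$. As $\gamma(1+\log(1/\gamma))^2\le2$, we get $W_\varphi\le3\gamma z^2/(4A)$.

Now let $\gamma=\gamma_e^b>0$ and $z_u=|\log(Y_u^b/\gamma)|$. Since $\gamma$ is the geometric mean, the $z_u$ with $Y_u^b<\gamma$ have the same sum as the others. Hence

$$\sum_{Y_u^b<\gamma}\gamma z_u^2\le h\sum_{Y_u^b\ge\gamma}\gamma z_u^2\le2h\sum_{u\in e}B(\gamma,Y_u^b).$$

Consequently $\sum_b\operatorname{av}_uW_\varphi\le CD_e/A$. Lemma 4.2 and $D\le L$ now give (4.5). □

Both inequalities are needed. The first one limits the growth of the loss to a power of $s$ smaller than 1. The second one is stronger while the entropy is large, and it is what brings $\log M$ inside the root.

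## 5. The outcome of the continuation

We first show that the entropy controls the cost of lowering $p$.

**Lemma 5.1.** *Let $x\in\mathcal K_p$, let $1\le p'<p\le h$, and put $\delta=h/p'-h/p$. Then*

$$f(\Pi_{p'}x)\ge f(x)-\delta H-h^2\delta^2\Lambda^2 .$$

**Proof.** Put $\theta'=h/p'$, $t=\delta/\theta'$, and $\phi_u(\tau)=\log\sum_cy_u(c)^{1-\tau}$. The projection multiplies the terms of the clique $e$ by $\exp(-\theta'\operatorname{av}_u\phi_u(t))$. Hence

$$f(\Pi_{p'}x)\ge f(x)-\theta'\sum_u\mu_u\phi_u(t).$$

We have $\phi_u(0)=0$, and $\phi_u'(0)$ is the entropy of $y_u$. Let $q$ be the probability vector proportional to $y_u^{1-\tau}$. Then $\phi_u''(\tau)$ is $(1-\tau)^{-2}$ times the variance of $\log(1/q)$ under $q$. The probability that $\log(1/q)>\log M+z$ is at most $\exp(-z)$, so this variance is at most $\Lambda^2+1\le2\Lambda^2$. Since $1-t\ge1/h$, Taylor's formula gives the result. □

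We can now state the main result.

**Theorem 5.2.** *Consider a labelling problem as in Section 2, with $M$ labels and cliques of order at most $h$. Assume that some labelling has value at least $1-\varepsilon$, where $0<\varepsilon<1$. Then every run or approximate run of DPA whose steps satisfy*

$$p_k-p_{k+1}\le\frac{\varepsilon}{h(1+\log M)}$$

*ends with*

$$f(x^n)\ge1-C(\varepsilon\log M)^{1/3},$$

*where $C$ depends only on $h$.*

**Proof.** Put $\lambda=\varepsilon\Lambda$, which is at most $3\varepsilon\log M$. We may assume that $\log(1/\lambda)\ge1$, for otherwise the claim is trivial. Put $\nu=\lambda\log(1/\lambda)$, so that $\varepsilon\le\lambda\le\nu<1$.

Let $s_k,L_k,H_k$ be the quantities attached to $x^k$, and let $\delta_k=s_{k+1}-s_k$. Then $s_0=0$, $s_n=h-1$ and $\delta_k\le\varepsilon/\Lambda$. Since $\mathcal K_h$ contains the labellings, $L_0\le2\varepsilon$. By Lemma 5.1,

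$$L_{k+1}\le L_k+\delta_k(H_k+C\lambda). \tag{5.1}$$

Let $i$ be the first index with $s_i\ge\varepsilon$, and $j$ the first with $s_j\ge\nu$. Then $s_i\le2\varepsilon$ and $s_j\le2\nu$. For $k\ge i$ we have $s_{k+1}\le2s_k$, so the sums below are at most four times the corresponding integrals.

*The range $k<i$.* Here we only use $H_k\le\Lambda$, and (5.1) gives $L_i\le C\lambda$.

*The range $i\le k<j$.* We use (4.5) with $A=\sqrt{\nu/s_k}$. Then (5.1) becomes

$$L_{k+1}\le\Big(1+\frac{C\delta_k}{\sqrt{\nu s_k}}\Big)L_k+C\delta_k\Big(\sqrt{\frac\nu{s_k}}+\frac{\varepsilon\,\omega(s_k)}{s_k}\Big).$$

Now

$$\int_0^{2\nu}\frac{ds}{\sqrt{\nu s}}=2\sqrt2,\qquad\int_\varepsilon^\infty\frac{\varepsilon\,\omega(s)}s\,ds=\nu+\lambda .$$

So the product of the factors multiplying $L_k$ is at most $C$, and the additive terms sum to at most $C\nu$. Hence $L_j\le C\nu$.

*The range $k\ge j$.* We use (4.4) and $\varepsilon\omega\le\lambda$, which give

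$$L_{k+1}\le\Big(1+\frac{\beta\delta_k}{s_k}+\delta_k\Big)L_k+\frac{C\lambda\delta_k}{s_k}.$$

For $l\ge j$,

$$\sum_{k\ge l}\frac{\delta_k}{s_k}\le\log\frac h{s_l}+\sum_{k\ge l}\delta_k\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)\le\log\frac h{s_l}+1 .$$

The product of the factors from index $l$ onwards is therefore at most $Cs_l^{-\beta}$. It follows that

$$L_n\le C\nu^{1-\beta}+C\lambda\int_\nu^\infty s^{-1-\beta}\,ds\le C\nu^{1-\beta}.$$

Since $1-\beta>1/3$, we have $\nu^{1-\beta}\le C\lambda^{1/3}$. This completes the proof. □

**Corollary 5.3.** *For fixed $h$ and given $\varepsilon$, an approximate run as in Theorem 5.2 can be computed deterministically. The number of arithmetic operations, evaluations of powers and symmetric eigenvector computations is polynomial in $N$, $M$, $1/\varepsilon$ and the number of cliques.*

**Proof.** On $\mathcal K_h$, $f$ is a non-negative generalized polynomial of degree 1 in $y$, and is thus concave in $y$ by [2, Theorem 5.2]. So $x^0$ is found by convex programming. There remain $O(\Lambda/\varepsilon)$ stages, each starting from the projection of the previous point.

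Put $\eta=\kappa/(NM)$. Compute the Euclidean norm of $S$ and the largest eigenvalue of $Q$ on the space of tangent arrays. If both are at most $\eta$, then (3.2) holds and the stage is over. Otherwise we have a unit tangent $\psi$ with $S(\psi)>\eta$, or with $S(\psi)\ge0$ and $Q(\psi)>\eta$. For $|t|\le1/2$, the second and third derivatives of $f$ along $y(1+t\psi)$ are bounded by $C$. A step $t=\eta/C'$, with $C'$ large in terms of $h$, thus increases $f$ by at least $\eta^3/C$. As $0\le f\le1$, each stage takes at most $C\eta^{-3}$ steps. □

**Remark 5.4.** (i) The power iteration used in [2] need not be monotone and may stop at a saddle point. Theorem 5.2 applies to it only if it is safeguarded against both events, for instance by the steps just described.

(ii) Translations cannot be replaced by arbitrary permutations. Take two sites, the labels $0,1,2$, and two constraints of weight $1/2$, namely $\sigma_u=\sigma_v$ and $\sigma_u=\tau(\sigma_v)$, where $\tau$ exchanges 1 and 2. The label 0 satisfies both. The polynomial is

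$$f=x_u(0)x_v(0)+\tfrac12\big(x_u(1)+x_u(2)\big)\big(x_v(1)+x_v(2)\big).$$

If $t$ is the average of $y_u(0)$ and $y_v(0)$, then $f\le t^\theta+2^{1-\theta}(1-t)^\theta$. Hence $y_u=y_v=(0,\frac12,\frac12)$ is a maximum for $p=2$ and a local maximum for $1\le p<2$. This is a run that ends with value $1/2$.

## 6. A Gaussian deformation with the optimal rate

In this section we assume that $r_e\equiv1$, so there are no data terms. We keep the constraint set $\mathcal K_1$ fixed and deform the objective instead.

Let $x\in\mathcal K_1$ and $0\le\rho\le1$. For a clique $e$, take independent standard Gaussian vectors $\zeta$ and $\zeta_u$, $u\in e$, in $\mathbb R^\Gamma$. Let $G_{e,\rho}(x)$ be the probability that the element $c$ maximizing

$$\log x_u(a_{e,u}c)+\sqrt\rho\,\zeta(c)+\sqrt{1-\rho}\,\zeta_u(c)$$

is the same for all $u\in e$. Put $F_\rho=\sum_ew_eG_{e,\rho}$. This function is continuous on $\mathcal K_1$, because the maximizers are almost surely unique. At the uniform point $F_1$ equals 1, while $F_0(x)$ is the expected value of a labelling with independent sites.

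Gaussian stability functionals of this kind are studied in [14]. The connection with DPA is Nelson's hypercontractive inequality [16]. For pairs, it bounds $F_\rho$ by the polynomial (2.1) on $\mathcal K_{1+\rho}$, taking for $y_u$ the law of the label selected at $u$.

A *Gaussian run* consists of numbers $1=\rho_0>\dots>\rho_n=0$ and points $x^k\in\mathcal K_1$. The point $x^0$ is uniform. For $k\ge1$, the point $x^k$ is a local maximum of $F_{\rho_k}$ with $F_{\rho_k}(x^k)\ge F_{\rho_k}(x^{k-1})$.

**Theorem 6.1.** *Assume that $r_e\equiv1$, that the cliques have order at most $h$, and that some labelling has value at least $1-\varepsilon$. Then every Gaussian run satisfies*

$$F_0(x^n)\ge1-4h(h-1)\sqrt{\varepsilon\log M}-o(1),$$

*where $o(1)$ tends to zero with $\max_k(\rho_k-\rho_{k+1})$, at a rate depending only on $M$ and $h$.*

**Proof.** Let $\rho<1$ and $s=1-\rho$. We use the coordinates $z=\log x$. Coordinates equal to $-\infty$ are kept fixed, and derivatives with respect to them are taken to be zero. For a clique $e$, write $G=G_{e,\rho}$, let $\Delta_e$ be the Laplacian in the variables of its sites, and put

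$$A_e=\sum_{\{u,v\}\subset e}\sum_c\partial_{u,a_{e,u}c}\,\partial_{v,a_{e,v}c},\qquad A_e'=\sum_{\{u,v\}\subset e}\sum_b\partial_{u,\sigma_ub}\,\partial_{v,\sigma_vb}.$$

By (3.1), $A_e'=A_e$ when $e$ is good.

The function $G$ is the Gaussian average of the indicator of a cone. Its derivative with respect to the covariance matrix is half its Hessian in $z$. Also, it is unchanged when $z$ is multiplied by $t>0$ and the covariance by $t^2$. These two facts give

$$\partial_\rho G=A_eG,\qquad z\cdot\nabla G+\Delta_eG+2\rho A_eG=0. \tag{6.1}$$

We next claim that, for all $x$,

$$|A_eG|,\ |A_e'G|\le E(s):=\binom h2\sqrt{\frac{2\log M}s}. \tag{6.2}$$

Let $q(z)$ be the law of the maximizer $c^*$ of $z+\sqrt s\,\xi$, where $\xi$ is standard Gaussian. The Jacobian $J$ of $q$ is the Hessian of the convex function $\mathbb E\max(z+\sqrt s\,\xi)$, so it is positive semidefinite. Gaussian integration by parts gives

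$$v^TJv=s^{-1/2}\,\mathbb E[v(c^*)\,v\cdot\xi]\le s^{-1/2}|v|^2 .$$

Hence $\|J\|^2\le s^{-1/2}\operatorname{tr}J$ in the Frobenius norm.

Conditionally on $\zeta$, the sites of $e$ are independent. Thus $G=\mathbb E\sum_c\prod_{u\in e}q_u(a_{e,u}c)$, where $q_u$ is $q$ evaluated at $z_u$ shifted by the common noise. Let $J_u$ be the corresponding Jacobian. By the Cauchy–Schwarz inequality, each pair $\{u,v\}$ contributes at most $\mathbb E\,\|J_u\|\|J_v\|$ to $|A_eG|$ or to $|A_e'G|$. The total noise at $u$ is a standard Gaussian vector. Integrating by parts with respect to it shows that $\mathbb E\operatorname{tr}J_u$ is the mean of its coordinate at the maximizer, which is at most $\sqrt{2\log M}$. This proves (6.2).

Now let $x$ be a local maximum of $F_\rho$. Adding a constant to $z_u$ does not change $F_\rho$, so the normalization of $x_u$ may be ignored. Stationarity along $tz$ gives $z\cdot\nabla F_\rho=0$. For each $b$, the second derivative of $F_\rho$ is non-positive in the direction that increases all the $z_u(\sigma_ub)$ by the same amount. Summing over $b$ gives

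$$\sum_ew_e(\Delta_e+2A_e')G_{e,\rho}\le0 .$$

By (6.1), this means $\sum_ew_e(A_e'-\rho A_e)G_{e,\rho}\le0$. Therefore

$$s\,\partial_\rho F_\rho\le\sum_{e\ \mathrm{bad}}w_e(A_e-A_e')G_{e,\rho}\le2\varepsilon E(s).$$

Together with (6.2), this shows that $\partial_\rho F_\rho\le E(s)\min(1,2\varepsilon/s)$ at every local maximum.

It remains to sum along the run. Fix $\eta>0$, and let $\delta$ be the largest step. By (6.2), the steps starting from $s<\eta$ lose at most $\int_0^{\eta+\delta}E(s)\,ds$. For $s\ge\eta$, the derivative $\partial_\rho^2F_\rho$ is bounded in terms of $M$, $h$ and $\eta$, since the covariance is at least $\eta$ times the identity. By Taylor's formula, the other steps lose at most

$$\int_0^1E(s)\min(1,2\varepsilon/s)\,ds+O_{M,h,\eta}(\delta).$$

The integral is at most $\binom h2\sqrt{2\log M}\cdot4\sqrt{2\varepsilon}=4h(h-1)\sqrt{\varepsilon\log M}$. Letting $\delta$ and then $\eta$ tend to zero completes the proof. □

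For pairs the loss is thus at most $8\sqrt{\varepsilon\log M}+o(1)$. This is the order achieved by semidefinite programming [5], and the order of the hardness bound [10].

## 7. Entropic annealing on a Potts model

The usual deformation adds $T$ times the Shannon entropy to the multi-affine objective and lowers the temperature $T$ [9, 18]. We consider ordinary Potts pairs and data terms, rescaled so that the weights at each site add up to 1. Let $I_u(c)$ be the weighted sum of the $y_v(c)$ over the neighbours $v$ of $u$, plus the weighted data reward for $c$. *Mean-field annealing* starts from the uniform point and repeatedly replaces some $y_u$ by the probability vector proportional to $\exp(I_u(c)/T)$, while $T$ decreases. A *sweep* updates every site at least once. At the end, each site receives its most probable label.

**Proposition 7.1.** *Let $M\ge10^8$ and $n\ge2$. There is such a Potts model, having a labelling of value at least $1-2^{-n}$, with the following property. For any order of updates, and any non-increasing temperature schedule that makes at least $n$ sweeps while $1/5\le T\log M\le1/4$, mean-field annealing ends with value at most $36/37$.*

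**Proof.** The model has two halves, each made of layers $V_1,\dots,V_n$. We take $|V_i|=27\cdot2^{i-1}$ for $i<n$ and $|V_n|=10\cdot2^{n-1}$. Within each half, a weight $9\cdot2^i$ is spread evenly over the pairs joining $V_i$ to $V_{i+1}$. A weight $2^{n-1}$ is spread evenly over the pairs joining the two last layers. A data weight 9 is spread evenly over each first layer. It rewards the label 1 in the left half and the label 2 in the right half.

Every site then has total weight 1. For $i<n$, a third of it goes to the previous layer, or to the data when $i=1$. For $i=n$, nine tenths go to the previous layer and one tenth to the other half. The total weight is $18(2^n-1)+2^{n-1}$, and the constant labelling 1 loses only 9.

Put $\tau=T\log M$, so that an update makes $y_u(c)$ proportional to $M^{I_u(c)/\tau}$. We consider the left half, the right one being similar. As long as $\tau\ge1/5$, we have $y_u(c)\le0.01$ for all $c\ne1$. Indeed, this is true initially, and it implies $I_u(c)\le0.11$, so that an update gives $y_u(c)\le M^{-0.45}$.

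Call $u$ *settled* if $y_u(1)\ge0.99$. Let $1/5\le\tau\le1/4$, and suppose that $u$ lies in $V_1$ or that the layer preceding it is settled. Then $I_u(1)-I_u(c)\ge0.32$ for all $c\ne1$. An update gives $1-y_u(1)\le M^{-0.28}<0.01$. After $n$ sweeps, the whole left half is therefore settled. From then on $I_u(1)\ge0.89$ and $I_u(c)\le0.11$ for $c\neq 1$, so it remains settled at all lower temperatures.

The output is thus 1 on the left and 2 on the right. It loses the weight $2^{n-1}$, which is more than $1/37$ of the total. □

On these same models, with $M$ fixed and steps as in Theorem 5.2, the value reached by every run of DPA tends to 1 as $n\to\infty$. With many labels, entropic annealing keeps the bulk undecided until a few sites with data impose their labels on it. Theorem 4.3 rules out such a delay on the $l_p$-spheres, where undecided states lose their stability just below the degree.

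## 8. Conclusion

For nearly satisfiable Potts models with translation constraints, the stages of DPA below the degree carry a guarantee. It is independent of the graph and of the branch followed, and it tolerates exponentially many labels in terms of $1/\varepsilon$. The rate of decrease of $p$ may change the labelling that is reached, but below an explicit step size it does not affect the bound.

Several questions remain. We do not know the best exponent for DPA itself: our proof gives slightly more than $1/3$, and the hardness results exclude more than $1/2$. Our bounds say nothing when $\varepsilon\log M$ is large, nor for the general clique potentials used in the experiments of [2]. Finally, Remark 5.4 shows that arbitrary permutation constraints would require a rule for choosing among the branches.
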